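# Minimax Estimation of Entropic Kernels by Positive Definite Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernels on probability distributions are evaluated in practice on finite samples, such as the words of a document. Entropies can be estimated from samples smaller than the vocabulary, but the estimators that do so are not designed to be positive definite. We determine how far the two requirements can be met together. A document consists of $n$ i.i.d. words from a vocabulary of size $d$. The Jensen-Tsallis kernel of index $q\in(0,2)$ is to be estimated by a positive definite kernel on documents, fixed in advance, whose expected diagonal exceeds the true one by at most $\delta$. We find the minimax mean absolute error, up to factors depending only on $q$, for all $n,d,\delta$, apart from a constant-factor window of values of $\delta$ when $1<q<3/2$. For the Jensen-Shannon kernel and $d\ge n$, the error has order $\min\{1,\,d/(n\ln(e+\min\{n,\delta\}))\}$. Hence accuracy on short documents is compatible with positive definiteness, but requires a diagonal exponential in $d/n$. In this regime we prove corresponding tight bounds for the norm of a kernel machine and the length of a sketch. The consistency threshold extends to all nonzero continuous additive kernels that are positive definite and homogeneous of degree one.

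## 1. Introduction

Information theory supplies many positive definite (pd) kernels on distributions. They include the Jensen-Shannon (JS) kernel (Hein & Bousquet, 2005; Cuturi *et al.*, 2005) and the Jensen-Tsallis (JT) family of Martins *et al.* (2008; 2009), which joins it to the Boolean and linear kernels. To apply them to text, one replaces the unknown word distribution of each document by its term frequencies. This *plug-in* kernel is pd, but it can be badly biased when the document length $n$ is below the vocabulary size $d$.

Better estimators exist. Shannon entropy and several divergences can be estimated from about $d/\ln d$ observations, and minimax rates are known for entropies and power sums (Valiant & Valiant, 2011; Jiao *et al.*, 2015; Wu & Yang, 2016; Han *et al.*, 2016). However, matrices of divergence estimates need not be pd. Sutherland *et al.* (2012) therefore project the estimated Gram matrix onto the pd cone, which makes each entry depend on the whole collection.

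We ask how accurate an actual kernel on documents can be. The answer is governed by the *excess* $\delta$, the amount by which its expected diagonal overshoots the true one. Words are i.i.d. throughout, and errors are worst-case mean absolute errors. Our contributions are:

- We determine the minimax error of pd estimators of the JT kernel for each $q\in(0,2)$, except in a constant-factor window of $\delta$ when $1<q<3/2$ (Theorem 1). With unrestricted excess, an explicit pd kernel matches the best of all estimators up to a constant. With zero excess, no pd kernel improves on the plug-in rate. For $1<q<3/2$, these two rates can differ by a power of $n$.
- For $2\le B\le n\le d$, we show that functions of norm $B$, for the best kernel on documents with diagonal at most one, approximate the unit ball of the JS kernel with error of order $\min\{1,d/(n\ln B)\}^{1/2}$ (Theorem 2).
- In the same range, two parties who hold one document each and exchange $B$ bits can estimate the JS divergence with error of order $\min\{1,d/(n\ln B)\}$, and no better (Theorem 3).
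- For $d\ge n$, the consistency thresholds for excess and communication are the same for all nonzero continuous additive pd kernels homogeneous of degree one, such as the Hellinger, $\chi^2$ and intersection kernels (Theorem 4).

Several ingredients are borrowed. Our estimator applies the smoothed extrapolation of Orlitsky *et al.* (2016), which refines Good and Toulmin (1956), to each coordinate of a feature map. Estimating entropy through species accumulation is an idea of Chao *et al.* (2013). Our moment-matching priors follow Wu and Yang (2016), and Polyanskiy and Wu (2019) study related bias-variance dualities for scalar functionals. The new step in the lower bounds is to hide a *correlation between two documents* in these priors. It is then controlled by tensorization of maximal correlation (Witsenhausen, 1975). The rate for unconstrained estimators is essentially known over most of the parameter range, and we prove it only as a benchmark.

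Sec. 2 sets up the problem and Sec. 3 constructs the estimators. Sec. 4 develops the models used in the lower bounds. Sec. 5 proves the four theorems, and Sec. 6 concludes.

## 2. Entropic Kernels on Documents

Fix $q\in(0,2)$, $n\ge1$ and $d\ge2$. Constants implied by $\lesssim$ and $\asymp$ depend only on $q$. For a random element $U$ of a Hilbert space, $\operatorname{Var}U\triangleq\mathbb E\|U-\mathbb EU\|^2$.

**Jensen-Tsallis Kernels** Let $S_q$ be the Tsallis entropy. The weighted JT kernel on $\mathbb R_+^d$, written $\widetilde k_q$ by Martins *et al.* (2008), is

$$k(\boldsymbol\mu,\boldsymbol\mu')=S_q(\boldsymbol\mu)+S_q(\boldsymbol\mu')-S_q(\boldsymbol\mu+\boldsymbol\mu')=\sum_i\kappa(\mu_i,\mu_i'),\qquad \kappa(x,y)=\frac{(x+y)^q-x^q-y^q}{q-1}. \tag{1}$$

The case $q=1$ is defined by continuity, and gives $k=2(\ln2-JS)$ on the simplex. We use the classical representation (Berg *et al.*, 1984)

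$$\kappa(x,y)=\int_0^\infty(1-e^{-tx})(1-e^{-ty})\,m(dt),\qquad m(dt)=\frac{q\,t^{-q-1}}{\Gamma(2-q)}\,dt. \tag{2}$$

Indeed, both sides vanish on the axes and have mixed derivative $q(x+y)^{q-2}$. Thus $\psi(x)\triangleq(t\mapsto1-e^{-tx})\in L^2(m)$ is a feature map for $\kappa$, and $\Psi(\boldsymbol\mu)\triangleq(\psi(\mu_i))_i$ is one for $k$. Integrating the mixed derivative over $[x,y]^2$ gives, for $x<y$,

$$y^{q-2}(y-x)^2\lesssim\|\psi(y)-\psi(x)\|^2\lesssim(y^{q/2}-x^{q/2})^2. \tag{3}$$

**Estimation** Let $X,X'\in\{1,\dots,d\}^n$ be independent documents whose words are i.i.d. with laws $\mathbf p,\mathbf p'$.

**Definition 1** *The* error *of an estimator $\hat k$ is $\sup_{\mathbf p,\mathbf p'}\mathbb E|\hat k(X,X')-k(\mathbf p,\mathbf p')|$. A pd kernel $\hat k$ has* excess *at most $\delta$ if*

$$\mathbb E\,\hat k(X,X)\le k(\mathbf p,\mathbf p)+\delta\quad\text{for all }\mathbf p.$$

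*We write $R(\delta)$ for the infimum of the error over such kernels, and $R^*$ for the infimum over all estimators.*

The excess measures the ridge that sampling noise adds to a Gram matrix. No additive form is imposed on $\hat k$. Randomized kernels are also covered, since averaging over their randomness preserves the excess and does not increase the error.

**Rates** Put $s=\min\{d,n\}$, $K=\max\{1,d^{1-q}\}$ and $v=K/\sqrt n$. Note that $0\le k\lesssim K$ on the simplex. For $L\ge1$, define

$$b(L)=\begin{cases}d\,\max\{d,nL\}^{-q},&q\le1,\\ \min\{d,nL\}\,(nL)^{-q},&q\ge1,\end{cases}\qquad V=\begin{cases}s/n^q,&q\le1,\\ s^{2-q}/n,&q\ge1.\end{cases}$$

Changing $L$ by a constant factor changes $b(L)$ by at most a constant factor. Also $b(L)\ge s(nL)^{-q}$ and $V\ge s/n^q$. We have $V\le b(1)$ for $q\le1$, and $b(1)\le V$ for $q\ge1$. Termwise bounds and Hölder's inequality give, for every distribution $\mathbf p$,

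$$\sum_i\min\{p_i,1/(nL)\}^q\le b(L),\qquad n^{-q}\sum_{i:\,p_i>0}\min\{np_i,(np_i)^{q-1}\}\le V. \tag{4}$$

## 3. Positive Definite Estimators

### 3.1. The Plug-in Kernel

Let $\hat{\mathbf p}$ be the vector of term frequencies, and let $\tilde p_i=(\hat p_i-1/n)_+$.

**Proposition 1** *The kernel $k(\hat{\mathbf p},\hat{\mathbf p}')$ has error $\lesssim b(1)+V+v$, and has excess at most zero if $q\le1$. If $q>1$, the kernel $k(\tilde{\mathbf p},\tilde{\mathbf p}')$ satisfies the same error bound and has excess at most zero.*

*Proof:* We change one argument at a time, so it suffices to bound $\mathbb E|k(\hat{\mathbf p},\mathbf y)-k(\mathbf p,\mathbf y)|$ for a fixed $\mathbf y$ of mass at most one. If $q\le1$ and $d\ge n$, then $b(1)=K$ and the bound is trivial. Exclude this case.

Let $I=\{i:p_i>0\}$ if $q\ge1$, and $I=\{i:p_i\ge1/n\}$ if $q<1$. For $q<1$ we have $\kappa(x,y)\lesssim x^q$ and $\mathbb E\hat p_i^q\le p_i^q$, so the coordinates outside $I$ contribute $\lesssim d/n^q=V$.

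On $I$, expand to first order at $p_i$. Since $|\partial_1^2\kappa(x,y)|\le qx^{q-2}$, the remainder is at most $D_q(\hat p_i,p_i)$ in absolute value, where

$$D_q(u,x)\triangleq q(u-x)^2\int_0^1z\,(zx+(1-z)u)^{q-2}dz\le x^{q-2}(u-x)^2.$$

Its mean is at most $n^{-q}(np_i)^{q-1}$, which is at most $n^{-q}$ if $q\le1$. For $q>1$ the mean equals $(\mathbb E\hat p_i^q-p_i^q)/(q-1)$, which is $\lesssim n^{-q}\,np_i$ when $np_i\le1$. By (4), the remainders total $\lesssim V$.

The linear term has mean zero and variance at most $n^{-1}\sum_Ip_ig_i^2$, with $g_i=\partial_1\kappa(p_i,y_i)\ge0$. For $q>1$, $g_i\lesssim y_i^{q-1}\le1$. For $q=1$, $g_i=\ln(1+y_i/p_i)\le\sqrt{y_i/p_i}$. For $q<1$, $g_i\lesssim p_i^{q-1}$, and $\sum_Ip_i^{2q-1}$ is at most $d^{2-2q}$ if $q\ge1/2$ and at most $dn^{1-2q}$ otherwise. In all cases the standard deviation is $\lesssim v+V$.

For $q>1$, replacing $\hat{\mathbf p}$ by $\tilde{\mathbf p}$ moves at most $s$ coordinates by $1/n$. As $\partial_1\kappa(x,y)\lesssim y^{q-1}$, the kernel changes by $\lesssim s^{2-q}/n=V$.

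Finally, $k(\boldsymbol\mu,\boldsymbol\mu)=\kappa(1,1)\sum_i\mu_i^q$. The excess bounds follow from Jensen's inequality, because $\mathbb E\hat p_i=p_i$ and $\mathbb E\tilde p_i^2\le\mathbb E[\hat p_i(\hat p_i-1/n)]\le p_i^2$. □

### 3.2. Extrapolated Kernels

By (2), $k$ is an integral over $t$ of the expected Boolean kernel between documents of Poisson length with mean $t$. We estimate the features for lengths up to about $nL$. For $L\ge1$ and a count $j\ge0$, let

$$\phi_j(t)=\begin{cases}1-(1-t)^j,&0<t\le1,\\ 1-(1-t)^j\Pr[\mathrm{Poi}(L/t)\ge j],&1<t\le L,\\ 0,&t>L.\end{cases}$$

Regard $X$ as the beginning of an infinite i.i.d. sequence. Draw an independent $\ell\sim\mathrm{Poi}(n/2)$, and let $N_i$ count word $i$ among the first $\ell$ words. The $N_i$ are independent Poisson variables with means $\lambda_i=np_i/2$.

**Definition 2** *The* extrapolated kernel *is $\hat k_L(X,X')=\langle\Phi(X),\Phi(X')\rangle$, where*

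$$\Phi_\circ=\big(t\mapsto\phi_{N_i}(2t/n)\big)_{i\le d},\qquad\Phi(X)=\mathbb E[\Phi_\circ\mathbf 1\{\ell\le n\}\mid X].$$

**Proposition 2** *The kernel $\hat k_L$ is pd. Its excess is $\lesssim V+e^{2L}s/n^q$, and its error is $\lesssim b(L)+v+e^{2L}\sqrt s/n^q$. If $q=1$, then for every $w\in L^2(m)^d$,*

$$\|\mathbb E\Phi(X)-\Psi(\mathbf p)\|\lesssim\sqrt{b(L)}+e^L/\sqrt n,\qquad\operatorname{Var}\langle w,\Phi(X)\rangle\lesssim\|w\|^2e^{2L}/n. \tag{5}$$

*Proof:* We first study $\Phi_\circ$. The substitution $t\mapsto2t/n$ multiplies inner products by $(2/n)^q$, so we work with $\phi_N$ for $N\sim\mathrm{Poi}(\lambda)$.

*Bias.* Let $\beta_\lambda(t)=\mathbb E\phi_N(t)-(1-e^{-t\lambda})$. Since $\mathbb E(1-t)^N=e^{-t\lambda}$, this vanishes for $t\le1$. For $1<t\le L$, use $\Pr[\mathrm{Poi}(z)<j]=\int_z^\infty e^{-u}u^{j-1}du/(j-1)!$ to obtain

$$\beta_\lambda(t)=e^{-\lambda}\int_{L/t}^\infty e^{-u}h'(u)\,du,\qquad h(u)=\sum_{j\ge0}\frac{((1-t)\lambda u)^j}{(j!)^2}=J_0\big(2\sqrt{(t-1)\lambda u}\big).$$

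The Bessel function bounds $|J_0(z)|\le1$ and $|J_1(z)|\le z/2$ give $|h|\le1$ and $|h'|\le t\lambda$. Estimating the integral both directly and by parts, we get

$$|\beta_\lambda(t)|\le3e^{-L/t}\min\{1,t\lambda\}.$$

This also holds, trivially, for $t>L$. Dropping either factor of the integrand shows that

$$\int e^{-L/t}\min\{1,t\lambda\}^2\,m(dt)\lesssim\min\{\lambda,1/L\}^q.$$

The bias of $\phi_N(t)\phi_{N'}(t)$ is $\lesssim e^{-L/t}\min\{1,t\lambda\}\min\{1,t\lambda'\}$. Using $2xy\le x^2+y^2$ and (4), we conclude that

$$|\mathbb E\langle\Phi_\circ,\Phi_\circ'\rangle-k(\mathbf p,\mathbf p')|\lesssim b(L),\qquad\|\mathbb E\Phi_\circ-\Psi(\mathbf p)\|^2\lesssim b(L). \tag{6}$$

*Diagonal.* For $t>1$, Markov's inequality gives $t^j\Pr[\mathrm{Poi}(L/t)\ge j]\le e^L$. Hence $|\phi_j(t)|\le2e^L\mathbf 1\{j>0\}$. For $t\le1$,

$$0\le\phi_j(t)\le\min\{1,tj\},\qquad\operatorname{Var}\phi_N(t)=e^{-2t\lambda}(e^{t^2\lambda}-1)\le t^2\lambda e^{-t\lambda}. \tag{7}$$

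Integrating over the two ranges, both $\operatorname{Var}\phi_N$ and $\mathbb E\|\phi_N\|^2-\kappa(\lambda,\lambda)$ are

$$\lesssim\min\{\lambda,\lambda^{q-1}\}+e^{2L}\min\{1,\lambda\}. \tag{8}$$

Summing with (4) and $\sum_i\min\{1,\lambda_i\}\le s$ gives the excess bound for $\Phi_\circ$.

*Variance.* The terms $\langle\phi_{N_i},\phi_{N_i'}\rangle$ are independent. The range $t>1$ contributes $\lesssim e^{4L}s$ to the sum of their variances. By (7) and Minkowski's inequality, the range $t\le1$ contributes to the standard deviation of one term at most a constant times

$$J=\int_0^1t^{-q}\sqrt\lambda\,e^{-t\lambda/2}\min\{1,t\Lambda\}\,dt,\qquad\Lambda=1+\lambda+\lambda',$$

plus the same expression with $\lambda,\lambda'$ exchanged.

If $\lambda+\lambda'\le1$, then $J\lesssim\sqrt\lambda$. At most $s$ coordinates remain. For these, if $q\le1/2$, the bound $t^{-q}\le t^{-1/2}$ gives $J\lesssim1$. If $q>1/2$, then

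$$J\le\int_0^\infty t^{-q-1/2}\min\{1,t\Lambda\}^{3/2}dt\lesssim(\lambda+\lambda')^{q-1/2}.$$

The squares therefore sum to $\lesssim s+K^2n^{2q-1}$. After rescaling, $\operatorname{Var}\langle\Phi_\circ,\Phi'_\circ\rangle\lesssim v^2+e^{4L}s/n^{2q}$.

*Fixed length.* We have $\Pr[\ell>n]\le e^{-n/6}$. By Jensen's inequality, passing from $\Phi_\circ$ to $\Phi$ does not increase the expected diagonal, and adds $\lesssim Ke^{-n/6}\lesssim v$ to the error. For $q=1$, the bounds (5) hold for $\Phi_\circ$ by (6), (8) and independence of the coordinates. Passing to $\Phi$ moves the mean by $\lesssim e^{L-n/12}$ and adds $\lesssim\|w\|^2e^{-n/6}$ to the variance. □

## 4. Hidden Sign Models

In this section $\kappa$ is either the JT kernel, or any continuous pd kernel on $\mathbb R_+$ with $\kappa(1,1)=1$ that is homogeneous of degree $q$. As before, $\psi$ is a feature map for $\kappa$, and $k$ and $\Psi$ are formed coordinatewise.

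### 4.1. An Inequality for All Kernels

**Definition 3** *Let $1\le r\le d-1$, and let $\pi_+,\pi_-$ be laws on $\mathbb R_+$ whose average $\pi$ has finite variance and mean $\bar\lambda\le2n/r$. Draw uniform signs $\mathbf a\in\{\pm1\}^r$ and, independently given the signs, $\lambda_i\sim\pi_{a_i}$. Set*

$$\mu_i=\frac{\lambda_i}{4n}\ \ (i\le r),\qquad\mu_{r+1}=1-\frac{r\bar\lambda}{4n},\qquad Z=\sum_{i\le r+1}\mu_i,\qquad\mathbf p=\boldsymbol\mu/Z,$$

*with all other coordinates zero, and draw a document $X$ from $\mathbf p$.*

Note that $Z\ge1/2$ and $\mathbb EZ=1$. We compare two ways of generating a pair of documents. Under $\mathbb E_0$ they come from independent runs of the model. Under $\mathbb E_1$ the two runs share $\mathbf a$ and are otherwise independent. Define

$$A\triangleq\operatorname{Var}\mathbb E[\Psi(\mathbf p)\mid\mathbf a]=\mathbb E_1k(\mathbf p,\mathbf p')-\mathbb E_0k(\mathbf p,\mathbf p'),\qquad W\triangleq\operatorname{Var}\Psi(\mathbf p).$$

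With $\boldsymbol\mu$ in place of $\mathbf p$, these quantities become

$$A_0=r(4n)^{-q}\Delta^2,\qquad W_0=r(4n)^{-q}\operatorname{Var}_\pi\psi,\qquad\text{where }\Delta=\tfrac12\Big\|\int\psi\,d(\pi_+-\pi_-)\Big\|.$$

By homogeneity, the effect of normalization is

$$\zeta\triangleq\mathbb E\|\Psi(\mathbf p)-\Psi(\boldsymbol\mu)\|^2=\mathbb E\Big[\|\psi(Z)-\psi(1)\|^2\sum_ip_i^q\Big].$$

Since $A_0\le W_0$, the triangle inequality gives

$$\zeta\le A_0/4\quad\Longrightarrow\quad A\ge A_0/4\ \text{ and }\ W\le3W_0. \tag{9}$$

For the JT kernel, (3) gives $\|\psi(Z)-\psi(1)\|\lesssim|Z-1|$, and so

$$\zeta\lesssim\max\{1,r^{1-q}\}\;r\operatorname{Var}_\pi(\lambda)/n^2. \tag{10}$$

Let $P_\pm$ be the Poisson mixtures with mixing laws $\pi_\pm$, and let $\bar P$ be their average. Write $P_\pm=(1\pm g)\bar P$, and put $\eta=\sum_j\bar P(j)g(j)^2$ and $\bar\eta=2\eta+2e^{-n/4}$.

**Proposition 3** *Every map $\Phi$ from documents to a Hilbert space satisfies*

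$$\operatorname{Var}\mathbb E[\Phi(X)\mid\mathbf a]\le\bar\eta\operatorname{Var}\Phi(X). \tag{11}$$

*Consequently, every pd kernel with error $\epsilon$ and excess at most $\delta$ satisfies*

$$A\le2\epsilon+\bar\eta\,(W+\delta+\epsilon). \tag{12}$$

*Proof:* Generate $X$ as follows. Draw counts $N_i\sim\mathrm{Poi}(4n\mu_i)$, shuffle the resulting words, and keep the first $n$. If there are fewer than $n$ words, declare failure and draw $X$ directly. Given $\boldsymbol\mu$, the total count has mean at least $2n$, so failure has probability at most $e^{-n/4}$. The count $N_{r+1}$ is independent of the signs and of the other counts.

Let $F$ be a function of $N_1,\dots,N_r$ and independent randomness. Since $\mathbb E[a_i\mid N_i]=g(N_i)$, the Fourier coefficient of $\mathbb E[F\mid\mathbf a]$ at a set $T$ is $\mathbb E[F\prod_{i\in T}g(N_i)]$. These products are orthogonal, with squared norms $\eta^{|T|}$, and $\eta\le1$. Bessel's inequality gives $\operatorname{Var}\mathbb E[F\mid\mathbf a]\le\eta\operatorname{Var}F$.

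Center $\Phi$ and apply this to $F=\Phi(X)\mathbf 1\{\text{success}\}$. By Cauchy-Schwarz, the conditional mean of $\Phi(X)-F$ has second moment at most $e^{-n/4}\operatorname{Var}\Phi(X)$. This proves (11).

Now let $\Phi$ be a feature map of $\hat k$. The left side of (11) equals $\mathbb E_1\hat k-\mathbb E_0\hat k\ge A-2\epsilon$. Also $\operatorname{Var}\Phi(X)=\mathbb E\hat k(X,X)-\mathbb E_0\hat k\le W+\delta+\epsilon$. □

### 4.2. Signs That Counts Barely Reveal

**Proposition 4** *For every integer $M\ge1$ there are laws $\pi_\pm$, with means at most $1/M$ and second moments at most $2$, such that $|g|\le2^{-M}$ everywhere and $\Delta^2\gtrsim M^{-q}$.*

*Proof:* Let $h(x)=\kappa(x,1)/(x\,\kappa(1,1))$. Then $h(1)=1$, and $|h(x)|\le x^{q/2-1}$ by Cauchy-Schwarz. Put $x_0=2^{2/(2-q)}$, so that $|h(x_0)|\le1/2$, and put $\gamma=17x_0$.

No polynomial $P$ of degree at most $M$ is within $1/8$ of $h$ on $[1,\gamma M^2]$. Otherwise $|P|\le9/8$ there, and Markov's inequality for polynomials gives $|P'|\le9/(64x_0)$. This contradicts $P(1)-P(x_0)\ge1/4$.

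By Hahn-Banach duality, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on this interval, of total variation one, which annihilates those polynomials and has $\int h\,d\sigma\ge1/8$. Complete $x^{-1}\sigma_\pm(dx)$ to probability laws $\nu_\pm$ by adding atoms at zero. These laws have mean $1/2$ and equal moments up to order $M+1$. Since $\kappa(0,1)=0$,

$$\Big\langle\psi(1),\int\psi\,d(\nu_+-\nu_-)\Big\rangle\ge\kappa(1,1)/8.$$

Define $\pi_\pm$ as follows. With probability $1-2^{-M}$, draw from $\nu_\pm$ and multiply by $1/(36\gamma M)$. Otherwise draw a standard exponential variable. The moment bounds are immediate, and homogeneity gives $\Delta^2\gtrsim M^{-q}$.

The measure $\pi_+-\pi_-$ is supported on $[0,M/36]$ and has total variation at most one away from zero. Expanding $e^{-\lambda}$ and using the equal moments,

$$\sum_j2^j|P_+(j)-P_-(j)|\le\sum_{j+l\ge M+2}\frac{2^j(M/36)^{j+l}}{j!\,l!}=\sum_{u\ge M+2}\frac{(M/12)^u}{u!}\le4^{-M}.$$

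The exponential component gives $P_+(j)+P_-(j)\ge2^{-M-j}$. Hence $|g|\le2^{-M}$. □

The *model of order $M$* uses these laws with $r=\min\{d-1,nM\}$. Thus $s/2\le r\le sM$. Let $\tau$ be the total variation distance between the laws of $(X,X')$ under $\mathbb E_0$ and $\mathbb E_1$.

**Proposition 5** *For each $C_0\ge2$ there is $n_0$ with the following property. If $n\ge n_0$ and $M\le2C_0\ln(e+n)$, the model of order $M$ satisfies*

$$e^{-n/4}\le4^{-M-1},\qquad\bar\eta\le4^{1-M},\qquad\tau\le2r4^{-M},\qquad A_0\gtrsim r(nM)^{-q}.$$

*For the JT kernel, also $A\gtrsim r(nM)^{-q}$ and $W\lesssim rn^{-q}$. The implied constants do not depend on $C_0$.*

*Proof:* The first bound holds for large $n$. The bounds on $\bar\eta$ and $A_0$ then follow from Prop. 4. Each pair $(N_i,N_i')$ with $i\le r$ has density $1+g\otimes g$ under $\mathbb E_1$ relative to $\mathbb E_0$, so $\tau\le r4^{-M}+4e^{-n/4}$.

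For the JT kernel, (10) and $r\le nM$ give $\zeta/A_0\lesssim M^qn^{q-2}+M/n$, which tends to zero. Now apply (9), noting that $\operatorname{Var}_\pi\psi\lesssim\mathbb E_\pi\lambda^q\le2$. □

## 5. Minimax Rates

### 5.1. Jensen-Tsallis Kernels

For $\delta\in[0,\infty]$, let

$$L_\delta\triangleq\ln\big(e+\min\{s,\ \delta n^q/s\}\big).$$

**Theorem 1** *Let $k$ be the JT kernel of index $q\in(0,2)$. The following hold for all $n\ge1$ and $d\ge2$.*

*(a) $R^*\asymp R(\infty)\asymp b(L_\infty)+v$.*

*(b) If $q\le1$, then $R(\delta)\asymp b(L_\delta)+v$ for every $\delta\ge0$.*

*(c) If $q>1$, there are constants $0<c_q<C_q$ such that*

$$R(\delta)\asymp\begin{cases}V+v,&0\le\delta\le c_qV,\\ b(L_\delta)+v,&\delta\ge C_qV.\end{cases}$$

*Proof:* *Upper bounds.* Apply Prop. 2 with $L=\max\{1,L_\delta/8\}$. Then $e^{2L}\lesssim(1+\min\{s,\delta n^q/s\})^{1/4}$. As $V\ge s/n^q$, the excess is at most $\delta$ whenever $\delta\ge C_qV$, for a large enough $C_q$. Moreover,

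$$e^{2L}\sqrt s/n^q\lesssim s^{3/4}/n^q\lesssim s(nL)^{-q}\le b(L).$$

The error is therefore $\lesssim b(L_\delta)+v$. For $\delta<C_qV$ use Prop. 1, noting that $L_\delta\asymp1$ in this range if $q\le1$.

*The term $v$.* Let $\mathbf p'$ be uniform on the first $j$ words, with $j=d-1$ if $q<1$ and $j=1$ otherwise. Let $\mathbf p=\theta\mathbf p'+(1-\theta)\mathbf e_d$, so that $k(\mathbf p,\mathbf p')=j^{1-q}\kappa(\theta,1)$. The choices $\theta=1/2$ and $\theta=1/2+1/(4\sqrt n)$ give kernel values that differ by $\gtrsim v$. By Pinsker's inequality, the two laws of $X$ are within total variation $1/2$. Hence $R^*\gtrsim v$, even when $\mathbf p'$ is known. All the stated rates are $\lesssim K$, so this settles bounded $n$. From now on $n$ is large.

*Reduction for $q<1$.* Let $d_0=\lceil n\ln(e+n)\rceil$. Replacing each word by one of $j$ copies, chosen uniformly, multiplies $k$ by $j^{1-q}$. At vocabulary size $d_0$ we have $b(L_\infty)=d_0^{1-q}$. Taking $j=\lfloor d/d_0\rfloor$, part (a) at $d_0$ therefore implies $R^*\gtrsim K$ for all $d>d_0$. So for $q<1$ we may assume $d\le d_0$.

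*Choice of model.* Put $L=L_\delta$. Use the model of order $M=\lceil C_0L\rceil$ if $q\ge1$, and of order $M=\lceil\max\{C_0L,d/n\}\rceil$ if $q<1$. The constant $C_0$ is chosen large in terms of $q$, and then $n_0$ is chosen by Prop. 5. Once $C_0$ is fixed, $A\gtrsim r(nM)^{-q}\asymp b(L)$. It suffices to show that the error $\epsilon$ is $\gtrsim A$.

*Kernels with $\delta n^q/s\le s$.* Here $\delta\le e^Ls/n^q\le2e^Lr/n^q$. By Prop. 5,

$$\bar\eta\,(W+\delta)\lesssim4^{-M}M^qe^{M/C_0}A.$$

As $M\ge C_0$, the left side is at most $A/2$ for large $C_0$. Then (12) gives $\epsilon\ge A/6$.

*Arbitrary estimators.* Now let $L=L_\infty$. This case also covers $\delta n^q/s>s$, since $R(\delta)\ge R^*$. We may assume $b(L)\ge v$, which for $q>1$ implies $r\ge n^{q-1}/2$.

Let $k_0=\kappa(\mu_{r+1},\mu_{r+1})$ and $D^2=\max_{j=0,1}\mathbb E_j(k-k_0)^2$. We have $\kappa(x,y)\lesssim x^q+y^q$ and $p_i\le\min\{1,2\mu_i\}$. So each of the first $r$ coordinates contributes $\lesssim n^{-\min\{q,1\}}$ to $D$. By (3), coordinate $r+1$ contributes $\lesssim(\operatorname{Var}Z)^{1/2}\lesssim\sqrt r/n$. It follows that $D/A\lesssim M^2r$.

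Clip both $k$ and $\hat k$ to $[k_0-H,k_0+H]$, where $H=4D^2/A$. This does not increase $|\hat k-k|$, and it changes each mean of $k$ by at most $D^2/H=A/4$. Hence

$$A/2\le2\epsilon+2H\tau,\qquad H\tau\lesssim M^4r^34^{-M}A.$$

Since $r\le sM\le Me^{M/C_0}$, a large $C_0$ gives $2H\tau\le A/4$. Thus $\epsilon\ge A/8$.

*The term $V$ for $q>1$.* We may assume $V\ge v$, that is, $s^{2-q}\ge\sqrt n$. Use Def. 3 with $r=s-1$, $\bar\lambda=n/r$, and point masses $\pi_\pm$ at $\lambda_\pm=\bar\lambda\pm\sqrt{\bar\lambda}/20$. Then

$$\eta\le\sum_j\big(\sqrt{P_+(j)}-\sqrt{P_-(j)}\big)^2\le\big(\sqrt{\lambda_+}-\sqrt{\lambda_-}\big)^2\le1/100,$$

so $\bar\eta\le1/24$ for large $n$. By (3), $W_0=A_0\gtrsim r^{2-q}/n\asymp V$. By (10), $\zeta\lesssim1/n$, so (9) applies. Now (12) yields $3\epsilon+\delta\ge A_0/8$. For small $c_q$ and $\delta\le c_qV$, this gives $\epsilon\gtrsim V$. □

**Jensen-Shannon Kernel** For $q=1$, the theorem reads

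$$R(\delta)\asymp\min\Big\{1,\frac{d}{nL_\delta}\Big\}+\frac1{\sqrt n}.$$

The plug-in kernel is thus rate optimal among pd kernels with the correct diagonal $2\ln2$. Such kernels need $n\gg d$ for consistency, whereas $n\gg d/\ln d$ suffices for the extrapolated kernel. If $d\ge n$, an error $\epsilon$ below a small absolute constant forces $\ln(e+\delta)\gtrsim d/(n\epsilon)$.

**Role of the Entropic Index** For $q\le1$, the ratio $R(0)/R^*$ is $\lesssim L_\infty^q$. For $1<q<3/2$ it can be polynomial: at $d\asymp n^{q-1/2}$,

$$R(0)/R^*\asymp n^{(q-1)(3/2-q)}.$$

For $3/2\le q<2$ we have $V\le v$, and $R(\delta)\asymp n^{-1/2}$ for every $\delta$.

### 5.2. Arbitrary Kernel Machines

A kernel need not approximate $k$ in order to represent the same decision functions. The next result covers this possibility. Its lower bound is a spectral argument in the style of Forster (2002). Define

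$$\mathcal E(B)=\inf_{\hat k}\ \sup_{\|f\|_k\le1}\ \inf_{\|\hat f\|_{\hat k}\le B}\ \sup_{\mathbf p}\ \mathbb E|\hat f(X)-f(\mathbf p)|.$$

The norms are those of the reproducing kernel Hilbert spaces, and $\hat k$ ranges over all pd kernels on documents with $\hat k(x,x)\le1$.

**Theorem 2** *For the JS kernel and $2\le B\le n\le d$,*

$$\mathcal E(B)\asymp\min\{1,\ d/(n\ln B)\}^{1/2}.$$

*Proof:* For the upper bound, take $\Phi$ from Def. 2 with $L=\max\{1,\frac14\ln B\}$. Then $\mathbb E\|\Phi\|^2\lesssim\sqrt B$. Use the feature map $\tilde\Phi=B^{-1}\Phi\,\mathbf 1\{\|\Phi\|\le B\}$. Given $f=\langle w,\Psi\rangle$ with $\|w\|\le1$, let $\hat f=\langle Bw,\tilde\Phi\rangle$. By (5), the error is

$$\lesssim\sqrt{b(L)}+e^L/\sqrt n+\mathbb E\|\Phi\|^2/B\lesssim\sqrt{b(L)}+B^{-1/4}.$$

The first term dominates, because $d\ge n$ gives $b(L)\ge1/L$.

For the lower bound, bounded $n$ is covered by the two-point argument in Theorem 1, with $f$ proportional to $k(\cdot,\mathbf p')$. For large $n$, use the model of order $M=\lceil C_0\ln(e+B)\rceil$. Here $A\gtrsim r/(nM)\ge1/(2M)$.

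Let $u_{\mathbf a}=\mathbb E[\Psi(\mathbf p)\mid\mathbf a]-\mathbb E\Psi(\mathbf p)$. Suppose that a feature map with $\|\Phi\|\le1$ approximates every $f$ in the unit ball to within $\epsilon$. When $u_{\mathbf a}\neq0$, apply this to $f=\langle u_{\mathbf a}/\|u_{\mathbf a}\|,\Psi\rangle$. Comparing its mean given the signs $\mathbf a$ with its mean under fresh signs,

$$\|u_{\mathbf a}\|\le2\epsilon+B\,\big\|\mathbb E[\Phi(X)\mid\mathbf a]-\mathbb E\Phi(X)\big\|.$$

Taking $L^2$ norms over $\mathbf a$ and using (11) gives $\sqrt A\le2\epsilon+2B\,2^{-M}$. For large $C_0$ the last term is at most $\sqrt A/2$. Finally, $r/(nM)\asymp\min\{1,d/(n\ln B)\}$. □

### 5.3. Sketches and Communication

Suppose that two parties hold $X$ and $X'$, share randomness, and exchange at most $B$ bits in any number of rounds. One of them then outputs an estimate of $k(\mathbf p,\mathbf p')$. Let $\mathcal C(B)$ be the minimax error. Andoni *et al.* (2019) studied this model for testing whether two distributions are equal. We reduce from the detection of weakly correlated bits, a problem studied by Hadar *et al.* (2019).

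We use the two-function hypercontractive inequality (O'Donnell, 2014). If $(z_i,a_i)$ are i.i.d. pairs of uniform signs with correlation $\rho\in[0,1]$, then for all sets $E,F$,

$$\Pr[\mathbf z\in E,\ \mathbf a\in F]\le\big(\Pr[\mathbf z\in E]\,\Pr[\mathbf a\in F]\big)^{1/(1+\rho)}. \tag{13}$$

**Theorem 3** *For the JS kernel and integers $2\le B\le n\le d$,*

$$\mathcal C(B)\asymp\min\{1,\ d/(n\ln B)\}.$$

*A single message attains this rate. The lower bound holds even if the second party knows $\mathbf p'$.*

*Proof:* Take a kernel attaining the rate of Theorem 1 with $\delta=B^{1/4}$. Let $u,u'$ be the feature vectors of the two documents, in a finite-dimensional space. The parties share standard Gaussian vectors $G_1,\dots,G_B$ and use sign projections (Charikar, 2002). If $\|u\|\le B^{1/4}$, the first party sends independent signs $\xi_j$ with means $B^{-1/4}\|u\|\operatorname{sign}\langle G_j,u\rangle$. Otherwise, which has probability $\lesssim B^{-1/4}$, it sends arbitrary signs. The second party outputs

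$$\sqrt{\pi/2}\;B^{-3/4}\sum_j\xi_j\langle G_j,u'\rangle,$$

clipped to $[0,2\ln2]$. In the first case, the unclipped output has conditional mean $\langle u,u'\rangle$ and standard deviation $\lesssim B^{-1/4}\|u'\|$. As $\mathbb E\|u'\|\lesssim B^{1/8}$, the protocol adds $\lesssim B^{-1/8}$ to the error. This proves the upper bound.

For the lower bound, bounded $n$ is again covered by the two-point argument. Otherwise use the model of order $M=\lceil C_0\ln(e+B)\rceil$, and put $\rho=2^{-M}$. Since $|g|\le\rho$ and $\sum_j\bar P(j)g(j)=0$, both $(1\pm g/\rho)\bar P$ are probability laws.

Give the first party uniform signs $\mathbf z$. It draws $N_i\sim(1+z_ig/\rho)\bar P$ for $i\le r$, draws $N_{r+1}$, and forms a document as in Prop. 3, choosing it arbitrarily on failure. Give the second party uniform signs $\mathbf a'$, from which it generates $\mathbf p'$. If the two sign vectors are independent, this reproduces the law of $(X,\mathbf p')$ under $\mathbb E_0$. If they have correlation $\rho$, it reproduces the law under $\mathbb E_1$. In both cases the discrepancy in total variation is at most $e^{-n/4}$.

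Clip the output to the range of $k$. Append to the transcript one random bit whose mean is the output, rescaled to $[0,1]$. Fix all randomness other than the signs. Each transcript then corresponds to a rectangle $E\times F$. By (13), its probabilities under the two hypotheses satisfy $\Pi_1^{1+\rho}\le\Pi_0$. Therefore

$$KL(\Pi_1\|\Pi_0)\le\rho\,H(\Pi_1)\le\rho\,(B+1)\ln2.$$

Applying Pinsker's inequality and averaging over the fixed randomness, we find that a protocol with error $\epsilon$ satisfies

$$A-2\epsilon\lesssim\sqrt{2^{-M}(B+1)}. \tag{14}$$

As $A\gtrsim r/(nM)\ge1/(2M)$, a large $C_0$ gives $\epsilon\ge A/4$. □

### 5.4. Other Homogeneous Kernels

Let $\kappa$ now be any continuous pd kernel on $\mathbb R_+$ that is homogeneous of degree one, scaled so that $\kappa(1,1)=1$. This class is studied by Hein and Bousquet (2005) and Vedaldi and Zisserman (2012). It contains $\sqrt{xy}$, $2xy/(x+y)$ and $\min\{x,y\}$. The last of these gives one minus the total variation distance. Define $R$ and $\mathcal C$ for $k=\sum_i\kappa(p_i,p_i')$ as before.

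**Theorem 4** *Fix such a kernel. Let $n\to\infty$, with $d\ge n$, $\delta$ and $B$ depending on $n$. Then*

$$R(\delta)\to0\iff\frac nd\ln(e+\min\{n,\delta\})\to\infty,$$

$$\mathcal C(B)\to0\iff\frac nd\ln(e+\min\{n,B\})\to\infty.$$

*Proof:* Here $q=1$ and $L_\delta=\ln(e+\min\{n,\delta\})$.

*Necessity.* Suppose that $nL_\delta/d$ is bounded along a subsequence. In the model of order $M=\lceil C_0L_\delta\rceil$, we have $A_0\ge c/C_0$, with $c>0$ independent of $C_0$. Also $\operatorname{Var}Z\lesssim M/n\to0$. By continuity and $|\kappa(Z,1)|\le\sqrt Z$,

$$\zeta=\mathbb E[1+Z-2\kappa(Z,1)]\to0.$$

So (9) gives $A\ge c/(4C_0)$ eventually, and $W\le1$ because $k(\mathbf p,\mathbf p)=1$.

If $\delta\le n$, then $\bar\eta(1+\delta)\le4\cdot2^{-C_0}$. For large $C_0$, (12) bounds the error away from zero. If $\delta>n$, clipping any estimator to $[-1,1]$ gives $A\le2\epsilon+2\tau$, and $\tau\to0$. For protocols, put $B$ in place of $\delta$ and use (14) in place of (12). The proof of (14) used only that $k$ is bounded.

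*Sufficiency.* Write $\kappa(x,y)=\sqrt{xy}\,\chi(\ln(x/y))$. By Bochner's theorem, $\chi$ is the Fourier transform of a symmetric probability measure. Fix $\varepsilon>0$. Restrict this measure to a long symmetric interval and convolve it with a narrow centered uniform law. The resulting kernel $\kappa_\varepsilon$ has a bounded, compactly supported spectral density. We can ensure that

$$|\kappa(x,y)-\kappa_\varepsilon(x,y)|\le\varepsilon(x+y).$$

Indeed, the transforms are bounded by one and converge locally uniformly, while $\sqrt{xy}/(x+y)\to0$ as $|\ln(x/y)|\to\infty$.

For the JS kernel $\kappa_{JS}$, substituting $t=e^z$ in (2) shows that the spectral density is proportional to $|\Gamma(-\frac12+i\omega)|^2$. This is continuous and positive, so $C\kappa_{JS}-\kappa_\varepsilon$ is pd for some $C$. Hence $\kappa_\varepsilon$ defines a bounded positive form on the span of the JS features. That is, $\kappa_\varepsilon(x,y)=\langle\psi(x),Q\psi(y)\rangle$ for the JS feature map $\psi$ and a bounded positive operator $Q$.

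Take the JS features $\Phi$ of Def. 2 with $L=\max\{1,L_\delta/8\}$. Use the pd kernel $\langle\Phi(X),Q\Phi(X')\rangle$, with $Q$ acting on each coordinate. The hypothesis gives $b(L)\to0$ and $\delta\to\infty$. The expected diagonal is $\lesssim\|Q\|e^{2L}\lesssim\|Q\|\min\{n,\delta\}^{1/4}$, which is eventually below $\delta$.

Center the two arguments one at a time, using the variance bound in (5), and then apply the bias bound in (5). The error is at most

$$2\varepsilon+O\Big(\|Q\|\big(\sqrt{b(L)}+e^{2L}/\sqrt n\big)\Big)=2\varepsilon+o(1).$$

As $\varepsilon$ is arbitrary, $R(\delta)\to0$. For protocols, apply this with $\delta=B^{1/4}$ and use the sketch from Theorem 3. □

## 6. Conclusion

For documents of i.i.d. words, positive definiteness alone does not worsen the minimax rate for estimating a JT kernel. The loss appears when the diagonal must also be controlled. For the JS kernel and $d\ge n$, a gain of a factor $L$ in effective document length, up to $L\asymp\ln n$, costs $e^{\Theta(L)}$. The cost is the same whether it is measured by the diagonal, the norm of the decision function, or the number of bits exchanged.

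The lower bounds on kernels concern functions of two documents that are fixed in advance. They do not apply to procedures that adjust a whole Gram matrix after seeing all the documents. Theorem 2 concerns the values of decision functions, and does not by itself bound classification error. Two questions remain open: the shape of the transition at $\delta\asymp V$ for $1<q<3/2$, and whether extrapolated kernels help on real text, which we have not tested.
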